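# Graph-Time Convolutional Neural Networks: Optimal Stability on Directed and Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-time convolutional neural networks (GTCNNs) process $T$ snapshots of a signal on a graph with $N$ nodes. Sabbaqi and Isufi showed that their sensitivity to a relative error in the spatial graph grows at most as $T\sqrt N$. That theorem requires normal shift operators and the same error in every snapshot. We remove both restrictions and determine the optimal growth, which is $\sqrt m\log(eN/m)$ with $m=\min\{N,T\}$. The horizon $T$ can be replaced by the temporal rank of the errors, by their total drift, or by the memory of the filters. The upper bound covers directed and non-diagonalizable spatial and temporal graphs. ReLU networks on graph Laplacians attain it up to an absolute factor, for every size, horizon, depth, width and filter constant. We also give a bound for errors of finite size. The main tool is an elementary estimate for matrix-valued divided differences, obtained by repeatedly centering the graph frequencies on the sphere.

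## 1 Introduction

Measurements on traffic, weather and sensor networks are correlated across both nodes and time. Models for such data rely on a spatial graph that is seldom known exactly. The graph is often directed, and its error changes as roads congest or links degrade. A stability guarantee should account for both effects.

The GTCNN of Sabbaqi and Isufi [1] composes convolutions over a product graph with pointwise nonlinearities. For $L$ layers, $F$ features and a relative error of size $\epsilon$, their main theorem bounds the change of the output, to first order, by

$$LF^{L-1}\,2C(1+\delta T\sqrt N)\,\epsilon\,\|x\|. \tag{1}$$

Here $C$ is the integral Lipschitz constant of the filters, and $\delta$ measures the misalignment between the error and the graph. Our goal is to find the true dependence on $N$ and $T$, for general graphs and for errors that vary in time.

### 1.1 Related Works

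We draw on work about graph networks and about functions of matrices.

**Stability.** The work in [2] introduced the relative perturbation analysis and obtained the constant $2C(1+\delta\sqrt N)$ for time-invariant signals. The same spatial constant appears for space-time networks in [3] and remains in use in recent work [4]. For recurrent networks, the bound in [5] is quadratic in $T$. The authors of [6] treat graphs that vary through random edge losses, and obtain a mean-square bound proportional to $N$ under a multivariate Lipschitz condition. The work in [7] studies sampling errors in spatiotemporal covariance networks. Bounds in terms of filter coefficients avoid $N$ [8], but are not controlled by $C$. Holomorphic filters on directed graphs are developed in [9].

**Matrix functions.** The Schatten norm estimates of [10], [11] imply that Lipschitz functions of Hermitian matrices lose at most a factor of order $\log N$ in operator norm. Related logarithmic estimates appear in [12]. A logarithm is therefore expected for a fixed error on an undirected graph, and that special case is not our main claim. For non-normal matrices, [13] bounds the derivative in Frobenius norm through the numerical range, which gives $\sqrt N$ in operator norm. These results do not cover errors that fail to commute with the temporal shift. Square-root losses caused by noncommutativity were found in [14], in a setting where the nominal operators need not commute either.

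Our proof borrows conformal centering from Hersch [15], an idea also used in spectral partitioning [16]. It combines this with quadratic partitions of unity, as in IMS localization [17], and with the determinant argument of Kiefer and Wolfowitz [18]. The logarithm in our lower bound comes from classical triangular truncation [19].

### 1.2 Contribution

We improve (1) in the following ways.

- **C1)** *Stability:* We replace $T\sqrt N$ by $O(\sqrt m\log(eN/m))$ with $m\le\min\{N,T\}$, while allowing a different error in every snapshot.
- **C2)** *Directed graphs:* The bound holds for arbitrary spatial and temporal shift operators. For non-normal operators, the filter conditions are imposed on a disc or on the numerical range.
- **C3)** *Optimality:* We prove a matching lower bound, jointly in $N,m,L,F,C$ and $\delta$.
- **C4)** *Finite perturbations:* We show that (1) needs a remainder term and prove a bound with an explicit one.

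Section 2 sets up the problem, and Section 3 describes the architecture and its frequency domain. Section 4 states the stability results and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $e_t$ is the $t$th coordinate vector, and logarithms are natural.

### 2.1 Product Graphs with Time-Varying Errors

Let $S\in\mathbb R^{N\times N}$ and $S_T\in\mathbb R^{T\times T}$ be the spatial and temporal graph shift operators (GSOs). The directed line and the directed cycle both have $S_Te_t=e_{t+1}$ for $t<T$. They have $S_Te_T=0$ and $S_Te_T=e_1$, respectively. A signal with $F$ features on the product graph is a vector in $\mathbb R^F\otimes\mathbb R^T\otimes\mathbb R^N$.

At time $t$, the spatial GSO is replaced by

$$\hat S_t=S+E_tS+SE_t,\qquad \|E_t\|\le\epsilon\le1. \tag{2}$$

We say that the errors have *misalignment* $\delta$ if they split as

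$$E_t=E_t^0+E_t^1,\qquad E_t^0S=SE_t^0,\qquad \|E_t^0\|\le\epsilon,\qquad \|E_t^1\|\le\delta\epsilon. \tag{3}$$

The choice $E_t^0=0$, $\delta=1$ is always available.

In [1], $E_t=E$ is constant, and $S=V\Lambda V^{\mathsf H}$ and $E=QMQ^{\mathsf H}$ are normal. Taking $E^0=VMV^{\mathsf H}$ gives (3) with the eigenvector misalignment $\delta=(\|Q-V\|+1)^2-1$ of [2]. We read $\delta$ in (1) in this sense, since [1] quotes it from [2] but prints an additional square.

### 2.2 Problem Motivation

The experiments in [1] use the directed line in time and, for traffic data, a directed graph in space. Such GSOs are generally not normal, so (1) does not apply to them.

Time variation creates a second difficulty. A filter may delay different graph frequencies by different amounts, so errors made at different times can reach the output together. We want to know how large this accumulation can be.

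## 3 Graph-Time Convolutional Neural Networks

### 3.1 Graph-Time Convolutional Filters

A bank of graph-time filters with coefficients $H_{kl}\in\mathbb R^{F'\times F}$, and its frequency response, are

$$\mathbf H=\sum_{k=0}^{\bar K}\sum_{l=0}^{\tilde K}H_{kl}\otimes S_T^l\otimes S^k,\qquad h(z,\lambda)=\sum_{k,l}H_{kl}z^l\lambda^k .$$

This is the general filter of [1], which includes the Kronecker, Cartesian, strong and parametric products. Under (2), each snapshot is diffused over its own graph and then shifted in time:

$$\hat{\mathbf H}=\sum_{k,l}\sum_{t=1}^T H_{kl}\otimes S_T^le_te_t^\top\otimes\hat S_t^k. \tag{4}$$

For a constant error, this is the perturbed filter of [1]. By transposition, our upper bounds also hold when all temporal shifts are applied first.

### 3.2 GTCNNs

A GTCNN computes $x_\ell=\sigma(\mathbf H_\ell x_{\ell-1})$ for $\ell=1,\dots,L$, with input $x_0=x$ and output $\Phi(x)=x_L$. The pointwise nonlinearity $\sigma$ is 1-Lipschitz and satisfies $\sigma(0)=0$, as the proof in [1] also requires. We write $\hat\Phi$ for the network with banks $\hat{\mathbf H}_\ell$. A network *of width* $F$ has one input feature, one output feature, and $F$ features in each hidden layer.

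### 3.3 Properties

Eigenvalues alone do not control a polynomial of a non-normal matrix. We therefore use a redundant Fourier representation.

**Definition 1.** A compact set $\Omega\subset\mathbb C$ is a *frequency set* of $S$ with constant $\kappa$ if, for every $K$, there are a finite diagonal matrix $\Lambda$ with diagonal entries in $\Omega$ and rectangular matrices $U,V$ such that

$$S^k=V\Lambda^kU^{\mathsf H}\quad(0\le k\le K),\qquad \|U\|,\|V\|\le\sqrt\kappa. \tag{5}$$

Necessarily $\kappa\ge1$. Any compact superset of a frequency set is again one.

**Proposition 1.** *The following are frequency sets of $S$.*

1. *The spectrum, if $S=V\Lambda V^{-1}$, with $\kappa=\|V\|\|V^{-1}\|$. For normal $S$ one can take $\kappa=1$.*
2. *Any circle $|\lambda-c|=R>0$ with $\|S-cI\|\le R$, with $\kappa=1$.*
3. *The numerical range $\{v^{\mathsf H}Sv:v\in\mathbb C^N,\ \|v\|=1\}$, with $\kappa=5/2$.*

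*Proof.* See Appendix A. ∎

Thus every GSO has a frequency set with constant one. For the directed line, the unit circle serves.

From now on, $\Omega$ and $\Omega_T$ are frequency sets of $S$ and $S_T$, with constants $\kappa$ and $\kappa_T$. Substituting (5) for both GSOs factors $\mathbf H$ through a block diagonal matrix of values of $h$. Hence

$$\|\mathbf H\|\le\kappa\kappa_T\max_{\Omega_T\times\Omega}\|h\|. \tag{6}$$

## 4 Stability Analysis

Write $h^{[1]}(z;\lambda,\mu)=(h(z,\lambda)-h(z,\mu))/(\lambda-\mu)$, with the value $\partial_\lambda h$ when $\lambda=\mu$.

**Definition 2.** A bank has *gain* $B_0$ and *integral Lipschitz constant* $C$ if, for all $z\in\Omega_T$ and $\lambda,\mu\in\Omega$,

$$\|h(z,\lambda)\|\le B_0,\qquad \|(\lambda+\mu)h^{[1]}(z;\lambda,\mu)\|\le2CB_0 .$$

For a scalar filter with $B_0=1$, these are the two conditions of [1]. If every entry of an $F'\times F$ bank satisfies them, the bank satisfies Definition 2 with $B_0=\sqrt{FF'}$. For a network of width $F$, these gains multiply to $F^{L-1}$.

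**Definition 3.** A number $m\in[1,N]$ is an *effective horizon* if $m=N$ or at least one of the following holds.

- (a) *Rank:* $\dim\operatorname{span}\{E_1^1,\dots,E_T^1\}\le m$.
- (b) *Drift:* $\sum_t\|E_{t+1}^1-E_t^1\|\le\nu\delta\epsilon$ for some $\nu\ge0$ with $4(1+\nu)\le m$.
- (c) *Memory:* $\tilde K+1\le m$, $\|S_T\|\le1$, and $\Omega_T$ contains the unit circle.

In particular, $m=\min\{N,T\}$ is always an effective horizon.

**Theorem 1.** *Let $S$ and $S_T$ be arbitrary GSOs, and let the errors satisfy (2) and (3) with effective horizon $m$. Suppose that the bank of layer $\ell$ has gain $B_\ell$ and integral Lipschitz constant $C$, and that $0\in\Omega$ or $C\ge1/2$. Put $B=\prod_{\ell}(\kappa\kappa_TB_\ell)$. Then*

$$\|\hat\Phi(x)-\Phi(x)\|\le\big(LB\Delta\epsilon+O(\epsilon^2)\big)\|x\|,$$

*where*

$$\Delta=2C(1+\kappa\delta\gamma),\qquad \gamma=\min\Big\{\sqrt N,\ 29\sqrt m\,\log\frac{eN}{m}\Big\}. \tag{7}$$

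*The constant in $O(\epsilon^2)$ depends only on the filter coefficients, $\|S\|$ and $\|S_T\|$. The bound with $\gamma=\sqrt N$ needs neither $0\in\Omega$ nor $C\ge1/2$.*

*Proof.* See Appendix B. ∎

With $\kappa=\kappa_T=1$ and the normalization of [1], we have $B=F^{L-1}$. The next result shows that the whole first-order constant is then optimal.

**Theorem 2.** *Let $N\ge2$, $T,L,F\ge1$ and $1\le m\le\min\{N,T\}$ be integers, and let $C>0$ and $0\le\delta\le1$. Let $S_T$ be the directed line or cycle, and take $\Omega_T=\{|z|\le1\}$ and $\Omega=[0,2]$. There exist*

- *the Laplacian $S$ of a connected, undirected, weighted graph on $N$ nodes, with spectrum in $\Omega$;*
- *a ReLU GTCNN of depth $L$ and width $F$, whose scalar filters have gain $1$, integral Lipschitz constant $C$ and temporal order less than $m$;*
- *symmetric errors $E_t=\epsilon\bar E_t$ that satisfy (2) and (3) and take at most $m$ distinct values;*

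*and a unit input $x$, such that*

$$\lim_{\epsilon\downarrow0}\frac{\|\hat\Phi(x)-\Phi(x)\|}{\epsilon}\ \ge\ \frac{LF^{L-1}C}{250}\Big(1+\delta\sqrt m\,\log\frac{eN}{m}\Big).$$

*Proof.* See Appendix C. ∎

The two theorems lead to three observations.

1. The length of the window does not by itself reduce stability. For a constant error, $m=1$ and the optimal growth is $\log N$ for every $T$.
2. Changing errors cost a square root of the horizon. The cost saturates at $T=N$, after which the optimal growth is $\sqrt N$.
3. The filter memory limits this cost. On the directed line, filters with $m\le N$ temporal taps have growth at most of order $\sqrt m\log(eN/m)$, whatever the errors do.

In two situations the dependence on $N$ disappears.

**Proposition 2.** *Under the hypotheses of Theorem 1, $\gamma$ may also be replaced by either of the following.*

1. *$29\sqrt r\log(eb)$, if the $E_t^1$ span a space of dimension at most $r$ and $\|E_t^1\|_F^2\le b\,\delta^2\epsilon^2$ for all $t$, where $r,b\ge1$.*
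2. *$c\log(2+\bar K)$ with $c$ absolute, if $\Omega$ contains a segment or circle that is itself a frequency set with constant $\kappa$.*

*Proof.* See Appendix D. ∎

Like (1), Theorem 1 is uniform in the spatial order $\bar K$, and Theorem 2 proves optimality among such bounds. The second part of Proposition 2 shows that the extremal filters must have high spatial order.

**Finite perturbations.** Bound (1) is printed in [1] without a remainder, although its proof discards terms of order $\epsilon^2$. A remainder is necessary, as the following example shows.

Take $T=L=1$, the ReLU, $x=(1,1)^\top/\sqrt2$ and $v=(1,-1)^\top/\sqrt2$. Let $S=vv^\top$ and $E=\epsilon(vx^\top+xv^\top)$. On $[-2,2]$, the response $h(\lambda)=(1-\lambda^2/4)^K$ satisfies $0\le h\le1$ and $|\lambda h'|\le2$. For $0\le\mu<\lambda$, the mean value theorem gives

$$(\lambda+\mu)|h^{[1]}|=|h(\lambda)-h(\mu)|+2\mu|h^{[1]}|\le5 .$$

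Negative arguments follow by symmetry, and for opposite signs the bound is $1$. So $C=5/2$ works for all $K$. Now $\Phi(x)=x$, whereas $\hat S$ is invertible with $\|\hat S\|<2$. Hence $\hat\Phi(x)\to0$ as $K\to\infty$, however small $\epsilon>0$ is.

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose that $\Omega$ is also a frequency set of every $\hat S_t$ with constant $\kappa$. Suppose that the $E_t$ take at most $q$ distinct values and that $\|h_\ell^{[1]}\|\le C'B_\ell$ on $\Omega_T\times\Omega^2$. Put*

$$\eta=\kappa\sqrt q\,\log(eN)\,\big(58\,C\epsilon+18\,C'\|S\|\epsilon^2\big).$$

*Then $\|\hat\Phi(x)-\Phi(x)\|\le B\big((1+\eta)^L-1\big)\|x\|$. If $q=1$, the right side can be replaced by $LB\eta\|x\|$.*

*Proof.* See Appendix E. ∎

**Comparison with alternative bounds.**

*GTCNN [1]:* In that setting $\kappa=\kappa_T=m=1$. Theorem 1 replaces $T\sqrt N$ by $\min\{\sqrt N,29\log(eN)\}$. This gains a factor of at least $T$ at every size. The number 29 is not optimized, so the logarithmic term is the smaller one only on large graphs.

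*GCNN and ST-GNN [2], [3]:* For $\kappa=1$, our $\Delta$ never exceeds their constant $2C(1+\delta\sqrt N)$, even for directed graphs and changing errors. For fixed $\delta>0$, it has smaller order whenever $m=o(N)$.

*Recurrent and stochastic models [5], [6]:* These interleave spatial and temporal shifts, so their bounds are not directly comparable with ours. Unlike [6], we assume no probabilistic model for the errors.

## 5 Conclusion

We determined the worst-case first-order stability constant of GTCNNs with integral Lipschitz filters, up to an absolute factor. It is $LF^{L-1}C(1+\delta\sqrt m\log(eN/m))$, and it covers directed graphs and time-varying errors. Instability over time comes from the variation of the error combined with the memory of the filter. Two questions remain open: the sharp joint dependence on $N$, $T$ and a prescribed spatial order, and the effect of time-varying errors on implementations that interleave the two shifts.

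## Appendix A: Proof of Proposition 1

For part 1, take $U^{\mathsf H}=V^{-1}$ and rescale the two factors to have equal norms.

For part 2, the matrix $A=(S-cI)/R$ is a contraction. By Egerváry's theorem [20], there is a finite unitary matrix $Z$ such that $A^k$ is the upper left block of $Z^k$ for $0\le k\le K$. The same then holds for $S^k$ and $(cI+RZ)^k$. A unitary diagonalization of $Z$ gives (5).

For part 3, let $\Omega$ be the numerical range. We use two known results.

- Every matrix polynomial $P$ satisfies $\|P(S)\|\le(1+\sqrt2)\max_\Omega\|P\|$. See [21] and [13, Thm. 2.3].
- Every completely bounded map from a subspace of a unital $C^*$-algebra into $\mathbb C^{N\times N}$ has the form $V\pi(\cdot)U^{\mathsf H}$. Here $\pi$ is a unital $*$-representation and $\|U\|\|V\|$ equals the completely bounded norm [22, Thms. 8.2 and 8.4].

The polynomials of degree at most $K$ form a finite-dimensional space of functions on $\Omega$, so its unit ball is equicontinuous. Hence some finite $\Sigma\subset\Omega$ satisfies $\max_\Omega|p|\le1.03\max_\Sigma|p|$ on this space. Applying this to $u^{\mathsf H}Pv$ extends it to matrix polynomials.

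The map $p|_\Sigma\mapsto p(S)$ is therefore well defined on a subspace of $\mathbb C^\Sigma$, with completely bounded norm at most $1.03(1+\sqrt2)<5/2$. Represent it as above and restrict $\pi$ to the finite-dimensional invariant subspace spanned by $\pi(\mathbb C^\Sigma)U^{\mathsf H}\mathbb C^N$. Diagonalizing $\pi$ and rescaling gives (5). ∎

## Appendix B: Proof of Theorem 1

We prove three lemmas, then treat a single bank and finally the network.

Let $\mathcal P$ be the space of $F'\times F$ matrix polynomials $P(z)=\sum_{l\le\tilde K}P_lz^l$. Put

$$|P|=\kappa_T\max_{\Omega_T}\|P(z)\|,\qquad P[S_T]=\sum_lP_l\otimes S_T^l .$$

As in (6), $\|P[S_T]\|\le|P|$.

Let $\Lambda$ be a diagonal matrix, with set of eigenvalues $\Sigma$ and spectral projections $\Pi_\mu$. Let $W=(W_1,\dots,W_T)$ be matrices of the same size with $\|W_t\|\le1$. For a *symbol* $\phi:\Sigma^2\to\mathcal P$, define

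$$\phi\star W=\sum_{\lambda,\mu\in\Sigma}\sum_t\big(\phi(\lambda,\mu)[S_T]\,(I\otimes e_te_t^\top)\big)\otimes\Pi_\lambda W_t\Pi_\mu .$$

Write $\mathbf W=\sum_tI\otimes e_te_t^\top\otimes W_t$. For $G:\Sigma\to\mathcal P$, write $\mathbf G=\sum_\mu G(\mu)[S_T]\otimes\Pi_\mu$, so that $\|\mathbf G\|\le\max|G|$. Two rules follow from the definition.

- **(R1)** If $\phi(\lambda,\mu)=G(\lambda)$, then $\phi\star W=\mathbf G\mathbf W$, which has norm at most $\max|G|$.
- **(R2)** Multiplying $\phi$ by scalars $a(\lambda)b(\mu)$ multiplies $\phi\star W$ by $I\otimes a(\Lambda)$ on the left and by $I\otimes b(\Lambda)$ on the right.

Put $\tau_\mu=\max_t\|W_t\Pi_\mu\|\le1$ and $x_\mu=(I\otimes\Pi_\mu)x$. Applying (R1) for each fixed $\mu$ shows that, whenever $|\phi|\le1$,

$$\|(\phi\star W)x\|\le Q(x):=\sum_\mu\tau_\mu\|x_\mu\|\le\Big(\sum_\mu\tau_\mu^2\Big)^{1/2}\|x\|. \tag{8}$$

For $1\le m\le n$, call $W$ *$(m,n)$-admissible* if $\sum_\mu\tau_\mu^2\le n$ and

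$$\|\phi\star W\|\le\sqrt m\,\max|G|\quad\text{for every symbol of the form }\phi(\lambda,\mu)=G(\mu). \tag{9}$$

Time variation enters the proof through (9).

**Lemma 1.** *Inequality (9) holds in each of the following cases.*

- *(a) The $W_t$ span a space of dimension at most $m$.*
- *(b) $\sum_t\|W_{t+1}-W_t\|\le\nu$ and $4(1+\nu)\le m$.*
- *(c) Condition (c) of Definition 3 holds.*

*Proof.* Assume $|G|\le1$, and let $x(t)$ be the snapshot of $x$ at time $t$. Suppose $W_t=\sum_sd_s(t)Y_s$ with scalars $d_s(t)$. Then

$$\phi\star W=\sum_s(I\otimes Y_s)\,\mathbf G\,(I\otimes\operatorname{diag}(d_s)\otimes I),$$

and therefore

$$\|(\phi\star W)x\|\le\sum_s\|Y_s\|\Big(\sum_t|d_s(t)|^2\|x(t)\|^2\Big)^{1/2}. \tag{10}$$

(a) We may assume $W\ne0$. Let $v_t\in\mathbb C^r$, with $r\le m$, be the coordinates of $W_t$ in a basis of the span. Following [18], choose a probability vector $\pi$ that maximizes the determinant of $M=\sum_s\pi_sv_sv_s^{\mathsf H}$. This $M$ is positive definite. Differentiating $\log\det M$ towards the point mass at $t$ gives $v_t^{\mathsf H}M^{-1}v_t\le r$. With $k(s,t)=v_s^{\mathsf H}M^{-1}v_t$, we obtain

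$$W_t=\sum_s\pi_sk(s,t)W_s,\qquad\sum_s\pi_s|k(s,t)|^2=v_t^{\mathsf H}M^{-1}v_t\le r .$$

Now (10) and Cauchy–Schwarz with weights $\pi_s$ give the bound $\sqrt r\|x\|$.

(b) Group the times by the integer part of $\sum_{s<t}\|W_{s+1}-W_s\|$. This gives at most $1+\nu$ intervals. Within each interval, $W_t$ is the first matrix plus a partial sum of increments whose norms total less than one. By (10), the interval contributes at most twice the norm of the restriction of $x$ to it. The total is at most $2\sqrt{1+\nu}\,\|x\|$.

(c) Write $G(\mu)=\sum_lG_l(\mu)z^l$ and $\mathbf G_l=\sum_\mu G_l(\mu)\otimes I\otimes\Pi_\mu$. Then

$$\phi\star W=\sum_{l=0}^{\tilde K}(I\otimes S_T^l\otimes I)\,\mathbf W\,\mathbf G_l .$$

Parseval's identity on the unit circle gives $\sum_l\|\mathbf G_lx\|^2\le\|x\|^2$. Cauchy–Schwarz then gives the bound $\sqrt{\tilde K+1}\,\|x\|$. ∎

Let $\xi(\zeta)=(2\operatorname{Re}\zeta,\,2\operatorname{Im}\zeta,\,|\zeta|^2-1)/(1+|\zeta|^2)$ be the inverse stereographic projection onto the unit sphere. The next lemma is a discrete form of Hersch's centering argument.

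**Lemma 2 (cf. [15]).** *Let $w$ be a probability vector on $\Sigma$ with $w^*=\max_\mu w_\mu<1/2$. Then there are $c\in\mathbb C$ and $\rho>0$ such that $\sum_\mu w_\mu\,\xi((\mu-c)/\rho)=0$.*

*Proof.* Consider

$$J(c,\rho)=\sum_\mu w_\mu\log\big(\rho+|\mu-c|^2/\rho\big).$$

Clearly $J\ge\log\rho$. Let $2d$ be the least distance between points of $\Sigma$. At most one point lies at distance less than $d$ from $c$, so for $\rho\le d$,

$$J\ge\log d+(1-2w^*)\log(d/\rho).$$

For $\rho$ in a compact subset of $(0,\infty)$, we also have $J\to\infty$ as $|c|\to\infty$. Hence $J$ attains its minimum. At a minimizer, with $\zeta_\mu=(\mu-c)/\rho$, the vanishing of the derivatives gives

$$\sum_\mu w_\mu\frac{\zeta_\mu}{1+|\zeta_\mu|^2}=0,\qquad\sum_\mu w_\mu\frac{1-|\zeta_\mu|^2}{1+|\zeta_\mu|^2}=0 .$$

These are the required identities. ∎

**Lemma 3.** *Let $W$ be $(m,n)$-admissible. Suppose that $|\phi|\le1$ and that $(\lambda-\mu)\phi(\lambda,\mu)=g(\lambda)-g(\mu)$ for some $g:\Sigma\to\mathcal P$. Then*

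$$\|\phi\star W\|\le9\sqrt m\,\log(en/m).$$

*Proof.* We show by induction on $k\ge0$ that, for all $x$,

$$\|(\phi\star W)x\|\le\big(2+\tfrac52k\sqrt m\big)\|x\|+(3/4)^{k/2}Q(x). \tag{11}$$

The case $k=0$ follows from (8). Assume (11) for $k$ and fix $x$. If $Q(x)\le2\|x\|$, then (8) proves the next case. Otherwise the weights $w_\mu=\tau_\mu\|x_\mu\|/Q(x)$ are all below $1/2$. Take $c,\rho$ from Lemma 2 and set

$$\zeta_\mu=(\mu-c)/\rho,\qquad\xi_\mu=\xi(\zeta_\mu),\qquad\omega_\mu=(1+|\zeta_\mu|^2)^{-1}.$$

Let $\chi_1,\dots,\chi_6$ be the nonnegative functions $\mu\mapsto(1\pm[\xi_\mu]_i)/\sqrt8$ for $i=1,2,3$. The chordal distance formula is $\|\xi_\lambda-\xi_\mu\|^2=4\omega_\lambda\omega_\mu|\zeta_\lambda-\zeta_\mu|^2$. It gives

$$\sum_a\chi_a(\lambda)\chi_a(\mu)=\frac{3+\xi_\lambda\cdot\xi_\mu}{4}=1-\tfrac12\omega_\lambda\omega_\mu|\zeta_\lambda-\zeta_\mu|^2 .$$

In particular, the operators $X_a=I\otimes\chi_a(\Lambda)$ satisfy $\sum_aX_a^2=I$.

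Let $\lambda_0\in\Sigma$ be a point nearest to $c$, and put $G(\mu)=(g(\mu)-g(\lambda_0))/\rho$. Then $|G(\mu)|\le|\mu-\lambda_0|/\rho\le2|\zeta_\mu|$. By (R2),

$$\phi\star W=\sum_aX_a(\phi\star W)X_a+\phi_0\star W, \tag{12}$$

where

$$\phi_0(\lambda,\mu)=\tfrac12\omega_\lambda\omega_\mu(\bar\zeta_\lambda-\bar\zeta_\mu)\big(G(\lambda)-G(\mu)\big).$$

Expand $\phi_0$ into four terms and use the pointwise bounds

$$\omega\le1,\qquad\omega|\zeta|\le\tfrac12,\qquad\omega|G|\le1,\qquad\omega|\zeta||G|\le2 .$$

By (R1) and (R2), the two terms containing $G(\lambda)$ contribute at most $1+\frac14$ to the norm. By (9) and (R2), the two terms containing $G(\mu)$ contribute at most $(1+\frac14)\sqrt m$. Thus $\|\phi_0\star W\|\le\frac52\sqrt m$.

Since the weights are centered and $\chi_a\ge0$, we have $Q(X_ax)=Q(x)/\sqrt8$ for every $a$. Hence

$$\sum_a\|X_ax\|^2=\|x\|^2,\qquad\sum_aQ(X_ax)^2=\tfrac34Q(x)^2 .$$

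Also $\|\sum_aX_ay_a\|^2\le\sum_a\|y_a\|^2$ for any vectors $y_a$. Apply (11) to each $X_ax$ and use Minkowski's inequality to get

$$\Big\|\sum_aX_a(\phi\star W)X_ax\Big\|\le\big(2+\tfrac52k\sqrt m\big)\|x\|+(3/4)^{(k+1)/2}Q(x).$$

Together with (12), this completes the induction.

Finally, take $k=\lceil\log(n/m)/\log(4/3)\rceil\le1+3.5\log(n/m)$. By (8), the last term of (11) is at most $\sqrt m\|x\|$. Therefore

$$\|\phi\star W\|\le5.5\sqrt m+8.75\sqrt m\log(n/m)\le9\sqrt m\log(en/m).\qquad∎$$

**Filter.** Fix layer $\ell$. View $f(\lambda)=h(\cdot,\lambda)$ as an element of $\mathcal P$, and set

$$\psi(\lambda,\mu)=(\lambda+\mu)f^{[1]}(\lambda,\mu),\qquad A=2C\kappa_TB_\ell .$$

Definition 2 gives $|\psi|\le A$ on $\Omega^2$. If $0\in\Omega$, put $f_0(\lambda)=f(\lambda)-f(0)=\psi(\lambda,0)$. Otherwise $C\ge1/2$, and we put $f_0=f$. In both cases $|f_0|\le A$.

The symbol $\phi(\lambda,\mu)=\psi(\lambda,\mu)+f_0(\lambda)+f_0(\mu)$ satisfies

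$$|\phi|\le3A,\qquad(\lambda-\mu)\phi(\lambda,\mu)=2\lambda f_0(\lambda)-2\mu f_0(\mu). \tag{13}$$

Let $\Sigma\subset\Omega$ and let $W$ be $(m,n)$-admissible. Lemma 3, (R1) and (9) give

$$\|\psi\star W\|\le A\big(27\sqrt m\log(en/m)+1+\sqrt m\big)\le29A\sqrt m\log(en/m). \tag{14}$$

The part of $\hat S_t^k$ that is linear in $E_t$ is

$$\sum_{j=0}^{k-1}\big(S^jE_tS^{k-j}+S^{j+1}E_tS^{k-1-j}\big). \tag{15}$$

Let $\mathbf D=\mathbf D^0+\mathbf D^1$ be the corresponding linear part of $\hat{\mathbf H}$, split according to (3). Expanding the powers in (4) gives

$$\|\hat{\mathbf H}-\mathbf H-\mathbf D\|\le\sum_{k,l}\|H_{kl}\|\|S_T\|^l\|S\|^k\big((1+2\epsilon)^k-1-2k\epsilon\big)=O(\epsilon^2). \tag{16}$$

For $E_t^0$, expression (15) equals $2kS^kE_t^0$. So $\mathbf D^0$ is the bank with response $2\lambda\,\partial_\lambda h$, multiplied by a block diagonal matrix of norm at most $\epsilon$. By (6), $\|\mathbf D^0\|\le\kappa A\epsilon$.

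For $\mathbf D^1$ we may assume $\delta\epsilon>0$. Take (5) with $K=\bar K$ and put $W_t=U^{\mathsf H}E_t^1V/(\kappa\delta\epsilon)$. No power in (15) exceeds $\bar K$, and

$$\sum_{j<k}(\lambda^j\mu^{k-j}+\lambda^{j+1}\mu^{k-1-j})=(\lambda+\mu)\sum_{j<k}\lambda^j\mu^{k-1-j}.$$

The last sum is the divided difference of $\lambda^k$. Substituting (5) into (15) therefore yields

$$\mathbf D^1=\kappa\delta\epsilon\,(I\otimes V)(\psi\star W)(I\otimes U^{\mathsf H}). \tag{17}$$

We have $\|W_t\|\le1$. Although $\Lambda$ may be much larger than $S$, the matrix $V$ has only $N$ rows, so

$$\sum_\mu\tau_\mu^2\le\frac1\kappa\sum_\mu\|V\Pi_\mu\|^2\le\frac{\|V\|_F^2}{\kappa}\le N. \tag{18}$$

Inequality (9) follows from Lemma 1, or from (8) when $m=N$. Thus $W$ is $(m,N)$-admissible, and (8) and (14) give $\|\psi\star W\|\le A\gamma$. With $\beta_\ell=\kappa\kappa_TB_\ell$, we conclude that

$$\|\mathbf H_\ell\|\le\beta_\ell,\qquad d_\ell:=\|\hat{\mathbf H}_\ell-\mathbf H_\ell\|\le\beta_\ell\Delta\epsilon+O(\epsilon^2).$$

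The bound with $\gamma=\sqrt N$ uses only (8), so it does not involve $f_0$.

**GTCNN.** The assumptions on $\sigma$ give $\|x_\ell\|\le\|\mathbf H_\ell\|\|x_{\ell-1}\|$ and

$$\|\hat x_\ell-x_\ell\|\le\|\hat{\mathbf H}_\ell\|\,\|\hat x_{\ell-1}-x_{\ell-1}\|+d_\ell\|x_{\ell-1}\|. \tag{19}$$

By induction,

$$\|\hat x_L-x_L\|\le\Big(\prod_\ell(\|\mathbf H_\ell\|+d_\ell)-\prod_\ell\|\mathbf H_\ell\|\Big)\|x\|. \tag{20}$$

The terms in the bracket with exactly one factor $d_\ell$ sum to at most $LB\Delta\epsilon+O(\epsilon^2)$. The expansion behind (16) also bounds $\|\mathbf H_\ell\|$ and $d_\ell/\epsilon$ in terms of the coefficients, $\|S\|$ and $\|S_T\|$. So the other terms are $O(\epsilon^2)$, with the stated dependence. ∎

## Appendix C: Proof of Theorem 2

We reduce the network to a linear operator and then give two choices of that operator.

**Reduction.** Let $q_1,\dots,q_{N-1}$ be a real orthonormal basis of $\mathbf 1^\perp$, and fix offsets $u_i\in[-1,1]$. For $0<\alpha<1$, put

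$$S=\sum_i(1+\alpha u_i)q_iq_i^\top .$$

Then $S\mathbf 1=0$, the spectrum lies in $[0,2]$, and $S\to I-\mathbf 1\mathbf 1^\top/N$ as $\alpha\to0$. For small $\alpha$, all off-diagonal entries are negative, so $S$ is the Laplacian of a complete weighted graph.

Let $g(z,u)$ be a polynomial in $z$ of degree less than $m$, whose coefficients are real functions of $u\in\mathbb R$. Suppose that for $|z|\le1$ it is bounded by $1$ and 3-Lipschitz in $u$. With $a=C/6$ and $a\alpha\le1$, consider

$$h(z,\lambda)=1-a\alpha+a\alpha\,g\big(z,(\lambda-1)/\alpha\big).$$

On $\Omega_T\times[0,2]$ we have $|h|\le1$ and $|h-1|\le2a\alpha$, and $h$ is $3a$-Lipschitz in $\lambda$.

Replace $h$ by its Bernstein polynomial in $\lambda$ on $[0,2]$. All three properties persist, because its values are averages of values of $h$ and its derivative is an average of difference quotients. Since $4\cdot3a=2C$, the resulting filter satisfies Definition 2 with gain one. As the degree grows, these polynomials converge uniformly to $h$. Their derivatives also converge if $g$ is $C^1$.

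Let the $\bar E_t$ be symmetric, independent of $\alpha$, and satisfy $\bar E_t\mathbf 1=0$. Suppose either that $g$ is $C^1$, or that $q_i^\top\bar E_tq_j=0$ whenever $u_i=u_j$. Choose the degree large enough for each $\alpha$. Then, as $\alpha\to0$, we have $\mathbf H\to I$, and (15) shows that $\partial_\epsilon\hat{\mathbf H}|_{\epsilon=0}$ tends to

$$\mathbf D_*=2a\sum_{i,j,t}g^{[1]}(S_T;u_i,u_j)\,e_te_t^\top\otimes q_iq_i^\top\bar E_tq_jq_j^\top .$$

Here terms with $q_i^\top\bar E_tq_j=0$ are omitted.

Suppose $\mathbf D_*\ne0$. Splitting a maximizing unit vector into its positive and negative parts gives a nonnegative unit vector whose image has norm at least $\|\mathbf D_*\|/\sqrt2$. By continuity, some strictly positive unit vector $x$ has $\|\mathbf D_*x\|>\|\mathbf D_*\|/2$.

Use this one filter in every position of the network. For small $\alpha$, and then small $\epsilon$, every ReLU receives a positive argument. Hence $\hat\Phi(x)=F^{L-1}\hat{\mathbf H}^Lx$. Its derivative at $\epsilon=0$ tends to $LF^{L-1}\mathbf D_*x$ as $\alpha\to0$. For a small fixed $\alpha$, we obtain

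$$\lim_{\epsilon\downarrow0}\epsilon^{-1}\|\hat\Phi(x)-\Phi(x)\|\ge\tfrac12LF^{L-1}\|\mathbf D_*\|. \tag{21}$$

**Aligned errors.** Take all $u_i=0$, $g(z,u)=\sin u$ and $\bar E_t=I-\mathbf 1\mathbf 1^\top/N$. Then (3) holds with $E_t^1=0$, and $\|\mathbf D_*\|=2a=C/3$. This settles $N=2$, where $\sqrt m\log(eN/m)\le2$.

**Misaligned errors.** Let $N\ge3$, $p=\min\{m,N-2\}$ and $n=\lfloor(N-1)/(p+1)\rfloor\ge1$. Then $p\ge m/3$ and $N/m\le2(n+1)$. The latter gives $\log(eN/m)\le3\log(n+2)$.

Fix $0<\theta<2^{-p}$. Label $n(p+1)$ of the basis vectors as $v_i$ and $w_{js}$, where $1\le i,j\le n$ and $1\le s\le p$. Give $v_i$ the offset $-\theta^{i+1/2}$, give $w_{js}$ the offset $u_{js}=\theta^j2^{-s}$, and give the remaining vectors the offset zero. Define

$$g(z,u)=0\quad(u\le0),\qquad g(z,u_{js})=u_{js}z^{p-s}.$$

Interpolate linearly in $u$ between consecutive points, and extend $g$ as a constant beyond the largest one. Consecutive positive offsets $u<u'$ satisfy $u'\ge2u$, so the slope between them has modulus at most $(u'+u)/(u'-u)\le3$. The slope next to zero has modulus at most one. Thus $g$ meets the requirements of the reduction. As $\theta\to0$,

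$$g^{[1]}(z;-\theta^{i+1/2},u_{js})=\frac{u_{js}\,z^{p-s}}{u_{js}+\theta^{i+1/2}}\ \longrightarrow\ \begin{cases}z^{p-s},&j\le i,\\0,&j>i.\end{cases}$$

Let $R_{ij}=1/(\pi(i-j+\frac12))$. This is a finite Toeplitz matrix with the unimodular symbol $\mathrm i e^{-\mathrm i\omega/2}$ on $(0,2\pi)$, so $\|R\|\le1$. Set

$$\bar E_s=\delta\sum_{i,j}R_{ij}\big(v_iw_{js}^\top+w_{js}v_i^\top\big)\quad(s\le p),\qquad\bar E_t=\bar E_p\quad(t>p).$$

These matrices have norm at most $\delta$, take at most $p$ values, and couple only distinct offsets. Condition (3) holds with $E_t^0=0$.

Test $\mathbf D_*$ on the unit vectors

$$x'=(np)^{-1/2}\sum_{j,s}e_s\otimes w_{js},\qquad y=n^{-1/2}\sum_ie_p\otimes v_i .$$

Since $S_T^{p-s}e_s=e_p$, the errors from all $p$ snapshots arrive at time $p$. Therefore

$$\lim_{\theta\to0}y^\top\mathbf D_*x'=\frac{2a\delta\sqrt p}{n}\sum_{j\le i}R_{ij}=\frac{2a\delta\sqrt p}{\pi}\sum_{d=0}^{n-1}\frac{1-d/n}{d+1/2}.$$

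The last sum is at least $\sum_{0\le d\le n/2}(2d+1)^{-1}\ge\frac12\log(n+2)$. Since $2\pi<7$, a small fixed $\theta$ gives

$$\|\mathbf D_*\|\ge\frac{C\delta}{21}\sqrt p\,\log(n+2)\ge\frac{C\delta}{110}\sqrt m\,\log\frac{eN}{m}.$$

The better of the two constructions has $\|\mathbf D_*\|\ge C\big(1+\delta\sqrt m\log(eN/m)\big)/113$. Substituting this into (21) proves the theorem. ∎

## Appendix D: Proof of Proposition 2

Only the estimate of $\psi\star W$ in (17) changes.

**Part 1.** We have $\|W_t\|_F^2\le b$. The representation in the proof of Lemma 1(a) and Cauchy–Schwarz give

$$\tau_\mu^2\le r\sum_s\pi_s\|W_s\Pi_\mu\|_F^2 .$$

Summing over $\mu$ and using Lemma 1(a) shows that $W$ is $(r,rb)$-admissible. Now apply (14).

**Part 2.** Choose $\Lambda$ with its diagonal entries on the given segment or circle $\Gamma$, whose length we denote by $|\Gamma|$. By (13), $\psi$ is a sum of three symbols: $\phi$, $-f_0(\lambda)$ and $-f_0(\mu)$. The second is bounded by (R1). Below, $c$ denotes absolute constants.

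We first note a consequence of (R1) and (R2). Suppose a symbol $\varphi$ satisfies $|\varphi|\le cA$ and $|I'|\,|\partial_\mu\varphi|\le cA$ on a product of arcs $I\times I'$. Let $\mu_0$ be the initial point of $I'$, and write

$$\varphi(\lambda,\mu)=\varphi(\lambda,\mu_0)+\int_{I'}\partial_v\varphi(\lambda,v)\,\mathbb 1[v\text{ precedes }\mu]\,dv .$$

Each term is a function of $\lambda$ times a scalar function of $\mu$. Hence the restriction of $\varphi$ to $I\times I'$ gives an operator of norm $O(A)$.

The symbol $\phi$ is a polynomial of degree at most $\bar K$ in $\mu$. Apply Markov's inequality on a segment, or Bernstein's inequality on a circle, to its scalar matrix elements. This gives $|\partial_\mu\phi|\le cA\bar K^2/|\Gamma|$. Differentiating (13) also gives

$$(\lambda-\mu)\,\partial_\mu\phi(\lambda,\mu)=\phi(\lambda,\mu)-\phi(\mu,\mu),$$

so $|\partial_\mu\phi|\le6A/|\lambda-\mu|$.

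Bisect $\Gamma$ repeatedly for $J=\lceil2\log_2(2+\bar K)\rceil$ generations. Call two arcs of one generation *near* if their closures meet. Partition $\Gamma^2$ into the products of arcs that are not near but have near parents, together with the near products of generation $J$. On each product, one of the two derivative bounds gives $|I'|\,|\partial_\mu\phi|\le cA$. Within a generation, each arc occurs in a bounded number of products. By Cauchy–Schwarz, each generation contributes $O(A)$. Hence $\|\phi\star W\|=O(AJ)$.

For the third symbol, the same polynomial inequalities and $|\psi(\mu,\mu)|\le A$ give

$$|f_0'(\mu)|\le cA\min\{\bar K^2/|\Gamma|,\ 1/|\mu|\}.$$

The part of $\Gamma$ within distance $s$ of the origin has length at most $2\pi s$. A dyadic decomposition in $|\mu|$ therefore gives $\int_\Gamma|f_0'|\,|d\mu|=O(AJ)$. The integral formula above, with $I=I'=\Gamma$, bounds the contribution of $f_0(\mu)$ by $O(AJ)$. Thus $\|\psi\star W\|\le cA\log(2+\bar K)$. ∎

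## Appendix E: Proof of Theorem 3

We may assume $\epsilon\|S\|>0$. Take representations (5), with $K=\bar K$, for $S$ and for the at most $q$ distinct matrices $\hat S_t$. Forming a direct sum and padding with zero columns gives a common $\Lambda$ with

$$S^k=V\Lambda^kU^{\mathsf H},\qquad\hat S_t^k=V_t\Lambda^kU_t^{\mathsf H}\qquad(0\le k\le\bar K).$$

Put $R_t=-E_t(\hat S_t-S)$, so that $\|R_t\|\le2\|S\|\epsilon^2$. Then $\hat S_t-S=SE_t+E_t\hat S_t+R_t$, and telescoping gives the exact identity

$$\hat S_t^k-S^k=\sum_{j=0}^{k-1}S^j\big(SE_t+E_t\hat S_t+R_t\big)\hat S_t^{k-1-j}.$$

Set $W_t=U^{\mathsf H}E_tV_t/(\kappa\epsilon)$ and $W_t'=U^{\mathsf H}R_tV_t/(2\kappa\|S\|\epsilon^2)$. As in (17),

$$\hat{\mathbf H}-\mathbf H=(I\otimes V)\Big(\kappa\epsilon\,\psi\star W+2\kappa\|S\|\epsilon^2f^{[1]}\star W'\Big)\Big(\sum_tI\otimes e_te_t^\top\otimes U_t^{\mathsf H}\Big).$$

Both sequences consist of contractions and take at most $q$ values. Summing the estimate (18) over those values gives $\sum_\mu\tau_\mu^2\le qN$. By Lemma 1(a), both sequences are $(q,qN)$-admissible.

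Apply (14) to the first term. Apply Lemma 3 to the second, using $|f^{[1]}|\le\kappa_TC'B_\ell$. This yields

$$d_\ell\le\kappa^2\kappa_TB_\ell\sqrt q\,\log(eN)\big(58\,C\epsilon+18\,C'\|S\|\epsilon^2\big)=\beta_\ell\eta .$$

The first claim now follows from (20). If $q=1$, then (6) applies to the perturbed bank as well, so $\|\hat{\mathbf H}_\ell\|\le\beta_\ell$. Recursion (19) then gives the bound $LB\eta\|x\|$. ∎
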